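\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Len}{\mathsf{Len}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\abort}{\mathsf{abort}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\opt}{opt}

\begin{document}

\title{Lexicographic Optimization of Reachability and Conditional Length Is
Undecidable in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability and Conditional Length in Stochastic Games}
\institute{}
\maketitle

\begin{abstract}
In a Markov decision process (MDP), polynomial time suffices to maximize the
probability of reaching a target and, subject to this, to minimize the
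conditional expected number of steps. We prove that this problem is undecidable
in finite turn-based stochastic games, when each of the two criteria is evaluated
in its own worst case. The optimal length cannot be compared with a fixed
rational, and not even one action of an optimal strategy can be computed. This
holds for stopping games with a bounded number of states in which each player has
exactly one action that changes the reachability value. Among stopping games the
result is tight: the comparison is decidable if either player has no such action,
and the optimal length can always be approximated without any loss of probability.
The comparison is also undecidable for interval MDPs with arbitrarily narrow
intervals, if probabilities are chosen anew at each visit and one of them may be
zero.
\end{abstract}

\section{Introduction}

A controller that maximizes the probability of reaching a target can be very
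slow. Busatto-Gaston, Chakraborty, Majumdar, Mukherjee, P\'erez and
Raskin~\cite{BCMMPR23} observed this for the strategies that model checkers
return on Frozen Lake, where a robot crosses a slippery grid with holes. They
proposed to break ties by the expected length of the successful runs, and solved
the resulting problem for MDPs in polynomial time. Their algorithm prunes the
actions that lower the reachability value, rescales the remaining probabilities,
and solves a stochastic shortest path problem.

We ask what happens if part of the environment is adversarial. Suppose that an
adversary sends the robot along one of two routes. On the first route, the next
step leads to the target or to a hole, with probability $1/2$ each. On the
second, it leads to the target or to a ledge, again with probability $1/2$ each.
From the ledge the robot can walk to the target in $98$ further steps, or give
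up. The best probability that it can guarantee is $1/2$. Pruning removes the
option of giving up, and leaves a worst-case conditional length of $50$. Yet
giving up still guarantees probability $1/2$, with conditional length $1$. The
second route is a \emph{gift}: an action of the adversary that raises the
reachability value. Giving up is a \emph{sacrifice}: an action of the controller
that lowers it. An optimal controller has to decide how to spend its gifts.

Formally, for a strategy $\sigma$ of the controller let
\[
 f(\sigma)=\inf_\tau \PP_{\sigma,\tau}(\Diamond T),\qquad
 g(\sigma)=\sup_\tau \E_{\sigma,\tau}(\len\mid\Diamond T),
\]
where $\tau$ ranges over the strategies of the adversary and $\len$ counts the
steps until the target set $T$ is reached. Let $\Sigma_f$ be the set of
strategies that maximize $f$, and assume that this maximum is positive. The
lexicographic problem of~\cite{BCMMPR23}, for these two functions, asks for a
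strategy $\sigma$ with
\begin{equation}\label{eq:lex}
 \sigma\in\Sigma_f\quad\text{and}\quad g(\sigma)=\inf_{\sigma'\in\Sigma_f}g(\sigma').
\end{equation}

\paragraph*{Our contribution.}
We prove that no algorithm solves Eq.~\eqref{eq:lex}
(Theorem~\ref{thm:main}). It is undecidable whether the optimal length is at most
a fixed rational, an optimal action cannot be computed, and optimal strategies may
need infinite memory. The games in the proof have perfect information and no
weights. They are \emph{stopping}, meaning that a sink is reached almost surely
whatever the players do. They have a bounded number of states, one gift and one
sacrifice. The threshold problem is undecidable both for randomized and for
deterministic strategies. It is also undecidable for interval MDPs with
arbitrarily narrow intervals, resolved anew at each visit, if one probability may
vanish (Corollary~\ref{cor:interval}).

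For stopping games we then show that both the gift and the sacrifice are needed.
Without gifts, pruning is correct and memoryless strategies suffice
(Theorem~\ref{thm:nogift}). Without sacrifices, the threshold problem is in
EXPTIME (Theorem~\ref{thm:nosac}). In every stopping game, one can compute a
finite-memory strategy that is exactly optimal for $f$ and nearly optimal for $g$
(Theorem~\ref{thm:approx}). The threshold problem for stopping games is therefore
$\Pi^0_1$-complete.

The reduction rests on the following idea. A controller that may fail with a
given probability should give up on the runs that miss a certain deadline. A
deadline is a finite horizon, and optimal play with a finite horizon can simulate
finitely many steps of a counter machine. To simulate all steps, we build a
gadget, the \emph{ladder}, in which the adversary pushes the deadline forward
faster than the clock advances. A fixed pair of thresholds then imposes a
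condition at every horizon.

\paragraph*{Related works.}
Baier et al.~\cite{BKKW17} maximize conditional expected non-negative rewards in
MDPs in exponential time. They use a saturation point, beyond which optimal play is
memoryless. Chen et al.~\cite{CFKPS13} use a similar argument for games in which
failing runs have reward zero. Theorem~\ref{thm:nosac} adapts this idea, and
Theorem~\ref{thm:nogift} adapts the algorithm of~\cite{BCMMPR23}. With weights of
both signs, conditional expectations in MDPs are hard for the Positivity
problem~\cite{PB24}. That reduction tests all terms of a sequence by first raising
the accumulated weight and then lowering it. Length only increases, which is why
we need the ladder.

Chatterjee et al.~\cite{CKMWW23} solve stochastic games with lexicographic
$\omega$-regular objectives. Their adversary also has lexicographic preferences,
so the second objective is guaranteed only while the first is held at its
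minimum. Theorem~\ref{thm:nogift} solves our problem in stopping games under that
convention. In Eq.~\eqref{eq:lex}, both guarantees must hold against every
adversary, as in the multi-objective queries of Chen et al.~\cite{CFKSW13}. They
prove undecidability for deterministic strategies and many objectives, by an
argument that depends on the absence of randomization. For randomized strategies,
Pareto sets of reachability objectives can be approximated~\cite{ACKWW20}, and
Brenguier and Forejt~\cite{BF16} give a decision procedure for two total-reward
objectives in stopping games. Our result shows that no such procedure exists when
one of the two objectives is a conditional length. Multi-objective synthesis for
interval MDPs is PSPACE-hard~\cite{HHHLT17}. Suilen and P\'erez~\cite{SP26} prove
undecidability for robust MDPs with a hidden choice of probabilities that is
coupled across states; we use no such coupling.

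Two ingredients of the proof have known ancestors. Simulating machines by
piecewise linear maps is classical~\cite{KCG94}, and Balaji et al.~\cite{BKNPS19}
do so by value iteration; Lemma~\ref{lem:network} is a two-player variant. The
martingale of deadlines in Lemma~\ref{lem:key} is in the spirit of the splitting
technique of Aumann and Maschler~\cite{AM95}.

\section{Preliminaries}

\subsection{Stochastic Games}

\begin{definition}[Game]
A (turn-based stochastic) game $\G$ consists of a finite set $S$ of states, each
owned by the controller or by the adversary, a finite non-empty set of actions
for each state, and a rational probability distribution $P(s,a,\cdot)$ on $S$
for each action $a$ of each state $s$. It has an initial state $s_0$ and a set
$T$ of targets. Every target is a sink, that is, a state whose only action is a
self-loop.
\end{definition}

A path is an alternating sequence $s_0a_0s_1\ldots$ of states and actions. A
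\emph{strategy} of a player maps each finite path ending in a state of that player
to a distribution on its actions. It is \emph{deterministic} if these distributions
are Dirac, and \emph{memoryless} if they depend only on the last state. It has
\emph{finite memory} if it has finitely many residual strategies, where the
residual after a path describes the behaviour on the continuations of that path.
Strategies $\sigma$ and $\tau$ of the controller and the adversary induce a
measure $\PP_{\sigma,\tau}$ on infinite paths, or \emph{plays}, from $s_0$. We write
$\Diamond T$ for the event that $T$ is visited and $\len$ for the time of the
first visit. The product $\len\cdot\one_{\Diamond T}$ is $0$ outside $\Diamond T$.

Let $H$ be the time of the first visit to a sink. The game is \emph{stopping} if
$H$ is almost surely finite under all strategies, from every state. If $p_{\min}$
is the least positive transition probability, a stopping game satisfies
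\begin{equation}\label{eq:tail}
 \PP_{\sigma,\tau}(H>k|S|)\le \bigl(1-p_{\min}^{|S|}\bigr)^k
 \qquad\text{for all }\sigma,\tau,k.
\end{equation}
All games below are stopping.

\subsection{Values, Gifts and Sacrifices}

We use the classical facts on stopping games with one reachability or expected
total-reward objective~\cite{Con92,FV97}. The value vector is the unique solution
of the optimality equations with the given values on sinks. It is rational, of
polynomial bit size, and computable in exponential time. Both players have
memoryless deterministic strategies that are optimal from all states.

Let $\Val(s)$ be the value of $s$ when the controller maximizes the probability of
$\Diamond T$, and put $\Val(s,a)=\sum_{s'}P(s,a,s')\Val(s')$. The action $a$ of $s$
is a \emph{gift} if $\Val(s,a)>\Val(s)$, a \emph{sacrifice} if
$\Val(s,a)<\Val(s)$, and \emph{neutral} otherwise. Only the adversary has gifts,
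only the controller has sacrifices, and every state has a neutral action.
Telescoping and Eq.~\eqref{eq:tail} give
\begin{equation}\label{eq:balance}
 \PP_{\sigma,\tau}(\Diamond T)-\Val(s_0)
 =\E_{\sigma,\tau}\Bigl(\sum_{n\ge0}\bigl(\Val(s_n,a_n)-\Val(s_n)\bigr)\Bigr).
\end{equation}

\section{Undecidability of Length-Optimal Reachability}\label{sec:undec}

\subsection*{Problem statement.}
We are given a stopping game with $\Val(s_0)>0$. Let
$\Len(\G)=\inf_{\sigma\in\Sigma_f}g(\sigma)$, and call a strategy \emph{optimal} if
it satisfies Eq.~\eqref{eq:lex}. The \emph{threshold problem} asks whether
$\Len(\G)\le\theta$ for a given rational $\theta\ge0$.

\begin{lemma}\label{lem:exist}
An optimal strategy exists.
\end{lemma}
\begin{proof}
The strategies of each player form a compact space in the product topology. By
Eq.~\eqref{eq:tail}, $\PP_{\sigma,\tau}(\Diamond T)$ and
$\E_{\sigma,\tau}(\len\cdot\one_{\Diamond T})$ are uniform limits of their
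finite-horizon truncations, so they are continuous in $(\sigma,\tau)$. Hence $f$ is
continuous, and $\Sigma_f$ is non-empty and compact. On $\Sigma_f$ the probability
of $\Diamond T$ is at least $\Val(s_0)>0$, so $g$ is continuous there. \qed
\end{proof}

We first encode a counter machine in a network of averages, maxima and minima. We
then embed two networks in an arena whose moves have durations, and finally turn
the arena into a game.

\subsection{From Counter Machines to Networks}

A \emph{network} is a finite set of nodes $v$, each with a rational initial value
$z_0(v)\in[-1,1]$ and one rule of the form
\begin{align*}
 z_{k+1}(v)&=\textstyle\sum_{v'}\alpha_v(v')\,z_k(v') &&\text{(average node)},\\
 z_{k+1}(v)&=\max\{z_k(v'),z_k(v'')\} &&\text{(max node)},\\
 z_{k+1}(v)&=\min\{z_k(v'),z_k(v'')\} &&\text{(min node)}.
\end{align*}
Here $\alpha_v$ is a rational probability distribution, and $v',v''$ in the last
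two rules are the successors of $v$. One node $o$ is the output.

A two-counter machine has instructions that increment a counter, instructions that
test a counter for zero and decrement it if it is positive, and a halting
instruction, which we let loop forever. For every recursively enumerable set, some
machine halts from the counter values $(2^n,0)$ exactly when $n$ is in the
set~\cite{Min67}. Below, a machine comes with its initial counter values.

\begin{lemma}\label{lem:network}
From a two-counter machine one can compute a network such that $z_k(o)\le0$ for all
$k$, and $z_k(o)<0$ for some $k$ if and only if the machine halts. Only $z_0$
depends on the initial counter values.
\end{lemma}
\begin{proof}
Encode a configuration by a vector $x$ with the following coordinates: the counters
$c_1,c_2$; for each instruction $q$, a bit $e_q$ that says whether $q$ is current;
and for each instruction $q$ that tests a counter $c_j$, the number $h_q=e_q-c_j$.
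The number $(h_q+|h_q|)/2$ is $1$ if the zero branch of $q$ is about to be taken,
and $0$ otherwise. Subtracting it from $e_q$ gives the indicator of the other
branch. The next bits and counters, and hence the next $h_q$, are linear in $x$ and
these indicators. So the run of the machine satisfies
\[
 x_{n+1}=B_1x_n+B_2|x_n|
\]
for rational matrices $B_1,B_2$, with absolute values taken coordinatewise.

The network has a zero node, which copies itself, and two layers. The first layer
has nodes $i^+,i^-$ for each coordinate $i$. For each $i$, the second layer has a
node that copies $i^+$, a node that copies $i^-$, and a max node and a min node with
successors $i^+,i^-$. If the first layer holds $\pm y$, then one step later the
second holds $y$, $-y$, $|y|$ and $-|y|$. Each number $\pm(B_1y+B_2|y|)_i$ is a
fixed non-negative combination of these entries. Multiply all these combinations by
a rational $\gamma>0$ small enough that the coefficients of each sum to at most
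$1$. Give the remaining weight to the zero node, and use the result as the rule of
$i^\pm$.

Set $z_0(i^\pm)=\pm x_0(i)/\|x_0\|_\infty$, and let all other initial values be
$0$. By induction, $z_{2n}(i^\pm)=\pm\gamma^nx_n(i)/\|x_0\|_\infty$ and
$z_{2n+1}(i^\pm)=0$. Take $o=i^-$, where $i$ is the bit of the halting
instruction. \qed
\end{proof}

\subsection{The Timed Arena}

A \emph{move} is a finite formal sum $\sum_h w_h[\ell_h]v_h$. The weights $w_h$ are
non-negative rationals with sum at most $1/2$, the durations $\ell_h\ge2$ are
integers, and the $v_h$ are nodes. A \emph{timed arena} has finitely many nodes,
including a root $R$ and a decision node $D$. Every node except $D$ has one or two
moves, and a node with two moves belongs to one of the players.

A play starts in $R$ with the clock at $0$. When a move is played, its term $h$ is
drawn with probability $w_h$, the clock advances by $\ell_h$, and the play goes to
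$v_h$. With the remaining probability the play ends. Both players see the moves
played and the terms drawn. In $D$, the controller either \emph{aborts} or not, and
the play ends. Let $t$ be the clock on arrival in $D$, and put
\[
 \delta(\sigma,\tau)=\PP_{\sigma,\tau}(\abort),\qquad
 \psi(\sigma,\tau)=\E_{\sigma,\tau}(t\cdot\one_{\abort}).
\]
The number of moves has a geometric tail, so $\psi$ is bounded, uniformly over
strategies and starting nodes. The controller will want $\delta$ small and $\psi$
large.

\begin{definition}\label{def:arena}
Let $r=2^{-16}$, $\beta=(1+r)/8$ and $\ell_0=2$. The arena of two machines
$\C_0,\C_1$ consists of $D$ and the following parts.
\begin{enumerate}
\item \emph{The networks} of $\C_0$ and $\C_1$, with outputs $o^0,o^1$. For a node
$v$ with $z=z_0(v)$, let
\[
 X_v=\underbrace{\tfrac{1+z}{16}[16]D+\tfrac{1-z}{16}[32]D}_{\text{early terms}}
    +\underbrace{\tfrac{1-z}{16}[32]D+\tfrac{1+z}{16}[48]D}_{\text{late terms}}.
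\]
An average node has the move $X_v+\sum_{v'}r\alpha_v(v')[16]v'$. A max or min node
has the moves $X_v+r[16]v'$ and $X_v+r[16]v''$. The controller owns the max nodes
and the adversary owns the min nodes.
\item \emph{The reference node} $Q$, with the move $\beta[32]D+r[16]Q$.
\item \emph{The ladders.} For $b\in\{0,1\}$ and $0\le j<16$, the adversary owns a
node $U^b_j$. With $\omega_j=2^{-j-2}$, its moves are
\begin{align*}
 \mathsf{down}&=\omega_j[j+2]\,o^b,\\
 \mathsf{up}&=\tfrac14[2]\,U^b_{(j+1)\bmod16}
   +\tfrac{3}{16}\omega_j[j+8]\,Q+\tfrac{11}{16}\omega_j[j+10]\,Q.
\end{align*}
\item \emph{The root} $R$, where the controller selects $b\in\{0,1\}$ by playing
the move $\frac12[\ell_0]U^b_0$.
\end{enumerate}
\end{definition}

The successive visits to ladder nodes are \emph{rounds} $0,1,2,\ldots$ We always
write a round as $i=16k+j$ with $0\le j<16$. It starts in $U^b_j$, at time
$\ell_0+2i$.

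A play that reaches $D$ leaves the ladder in some round $i$. It then makes some
number $n\ge0$ of \emph{internal steps}, between network nodes or from $Q$ to $Q$,
before it draws a term leading to $D$. The \emph{standard rule} decides in $D$ as
follows.
\begin{itemize}
\item Coming from a network, abort if and only if $n>k$, or $n=k$ and the last term
was late.
\item Coming from $Q$, abort if and only if $n\ge k$.
\end{itemize}
Put $d_i=\ell_0+3i+34$. The \emph{deadline} $d$ of the play is $d_i$ if it entered a
network in round $i$, and $d_{i+2}$ if it entered $Q$ in round $i$.

\begin{lemma}\label{lem:deadline}
The standard rule aborts whenever $t>d$, and never when $t<d$.
\end{lemma}
\begin{proof}
A network is entered at time $\ell_0+2i+j+2=d_i-16k-32$. So $t-d=16(n-k)+e$, where
$e\in\{-16,0\}$ for an early term and $e\in\{0,16\}$ for a late term. The node $Q$
is entered $6$ or $8$ time units later than a network would be, and
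$d_{i+2}=d_i+6$. So in that case $t-d=16(n-k)+e$ with $e\in\{0,2\}$. In both cases
$t\ge d$ if the rule aborts, and $t\le d$ if it does not. \qed
\end{proof}

\subsection{The Outcome of the Standard Rule}

The weights were chosen so that the choices of the players have almost no effect
under the standard rule. What remains is captured by one random variable. If a play
enters a network in round $i=16k+j$ and makes at least $k$ internal steps, let $v_k$
be its node after $k$ such steps and put $Y=z_0(v_k)$. On all other plays put $Y=0$.
Define
\[
 \delta^*=\frac{1+r}{64(1-r)},\qquad
 \psi^*=\delta^*\Bigl(\ell_0+42+\frac{16r}{1-r}\Bigr).
\]
These numbers do not depend on the machines.

\begin{lemma}\label{lem:standard}
If $\sigma$ uses the standard rule in $D$, then for every $\tau$,
\[
 \delta(\sigma,\tau)=\delta^*\quad\text{and}\quad
 \psi(\sigma,\tau)=\psi^*+\E_{\sigma,\tau}(Y).
\]
\end{lemma}
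\begin{proof}
We compute both numbers at once in the ring $\mathbb R[\eps]/(\eps^2)$. With
$u=1+\eps$ we have $u^\ell=1+\ell\eps$ and $u^\ell\eps=\eps$ for all integers
$\ell$. Thus $\delta+\psi\eps=\E(u^t\one_{\abort})$. The \emph{outcome} after a
history is this expectation under the residual strategies, with the clock restarted
at $0$. A term $w[\ell]v$ contributes $wu^\ell$ times the outcome that follows it.
Put
\[
 K=ru^{16}=(u/2)^{16},\qquad
 \Gamma=\sum_{n\ge0}K^n=\frac1{1-r}+\frac{16r}{(1-r)^2}\,\eps .
\]

\emph{The reference node.} If $Q$ is entered in round $i$, the outcome is
$\sum_{n\ge k}K^n\beta u^{32}=\beta\Gamma K^ku^{32}$.

\emph{The networks.} When they are followed by an abort, the late terms of $X_v$
contribute $u^{40}/8+z_0(v)\eps$, and the early terms contribute
$u^{24}/8-z_0(v)\eps$. Whatever the players do, at least $n$ internal steps are made
with probability $r^n$. Let $y_i$ be the expectation of $Y$ after the network is
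entered in round $i$. The outcome at that point is
\[
 y_i\eps+\sum_{n\ge k}K^n\frac{u^{40}}8+\sum_{n>k}K^n\frac{u^{24}}8
 =y_i\eps+\beta\Gamma K^ku^{40},
\]
because $Ku^{24}=ru^{40}$ and $\beta=(1+r)/8$.

\emph{The ladders.} Fix $b$. Exactly one history leads to round $i$ of this ladder.
Let $O_i$ be the outcome after it, and let $q_i$ be the probability that $\tau$ plays
$\mathsf{up}$ there. Put
\[
 W_i=\omega_ju^{j+2}\cdot\beta\Gamma K^ku^{40}=\tfrac{\beta}{4}\,\Gamma u^{42}(u/2)^i .
\]
The move $\mathsf{down}$ yields $W_i+\omega_jy_i\eps$. The move $\mathsf{up}$ yields
$\frac14u^2O_{i+1}+(\frac3{16}u^{-2}+\frac{11}{16})W_i$. Now
$\frac14u^2W_{i+1}=\frac18u^3W_i$, and
\[
 \tfrac18u^3+\tfrac3{16}u^{-2}+\tfrac{11}{16}
 =\tfrac{2+3+11}{16}+\tfrac{6-6}{16}\,\eps=1 .
\]
Therefore
\[
 O_i-W_i=(1-q_i)\,\omega_jy_i\eps+\tfrac{q_i}{4}\,u^2(O_{i+1}-W_{i+1}).
\]
The differences $O_i-W_i$ are bounded and $(u^2/4)^i$ tends to $0$. Unfolding the
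recurrence gives
\[
 O_0-W_0=\eps\sum_{i\ge0}\Bigl(\prod_{l<i}\frac{q_l}4\Bigr)(1-q_i)\,
 \omega_{i\bmod16}\;y_i .
\]
The coefficient of $y_i$ is the probability of entering the network in round $i$.
So the sum is the expectation of $Y$ from the start of round $0$.

Averaging over $b$, the outcome in the root is
$\frac12u^{\ell_0}W_0+\E_{\sigma,\tau}(Y)\eps$. Finally,
$\frac12u^{\ell_0}W_0=\frac\beta8\Gamma u^{\ell_0+42}=\delta^*+\psi^*\eps$. \qed
\end{proof}

\subsection{Arbitrary Strategies}

We now show that the controller gains nothing by leaving the standard rule. Fix a
number $\vartheta\ge0$, and call $\sigma$ \emph{good} if, for all $\tau$,
\begin{equation}\label{eq:good}
 \delta(\sigma,\tau)\le\delta^*\quad\text{and}\quad
 \psi(\sigma,\tau)+\vartheta\,\delta(\sigma,\tau)\ge\psi^*+\vartheta\delta^*.
\end{equation}
We test the two inequalities against two different adversaries, whose likelihood
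ratio encodes the deadline.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item If $\C_0$ or $\C_1$ does not halt, some deterministic strategy is good.
\item If $\C_b$ halts, every good strategy selects $b$ with probability $0$.
\item No good strategy has finite memory.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that network $b$ is entered in round $i=16k+j$. Call a player \emph{greedy}
if, after $n<k$ internal steps, it picks a successor with the largest (for the
controller) or smallest (for the adversary) value of $z_{k-n-1}$. Backward induction
on $n$ shows that the expectation of $Y$ from a node $v$ reached after $n\le k$
internal steps is at least $r^{k-n}z_{k-n}(v)$ if the controller is greedy, and at
most this number if the adversary is greedy. On entry, the bound is $r^kz_k(o^b)$.

For item~1, the controller selects a machine that does not halt, plays greedily and
uses the standard rule. Then $\E(Y)\ge0$ against every adversary by
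Lemma~\ref{lem:network}, and Lemma~\ref{lem:standard} gives Eq.~\eqref{eq:good}.

For item~2, put $\mu_i=d_i+\vartheta>0$. Let $\tau$ and $\tau'$ be adversaries that
play in the same greedy way in the networks. In round $i$, the adversary $\tau$
plays each move with probability $1/2$, while $\tau'$ plays
\[
 \mathsf{up}\text{ with probability }\frac{\mu_{i+2}}{2\mu_{i+1}},\qquad
 \mathsf{down}\text{ with probability }\frac{\mu_i}{2\mu_{i+1}}.
\]
These probabilities sum to $1$ because $(\mu_i)$ is an arithmetic progression.

Fix any $\sigma$. Passing from $\tau$ to $\tau'$ multiplies the probability of a
history that leads to round $i$ by $\prod_{l<i}\mu_{l+2}/\mu_{l+1}=\mu_{i+1}/\mu_1$.
The factor becomes $\mu_i/\mu_1$ after $\mathsf{down}$ and $\mu_{i+2}/\mu_1$ after
$\mathsf{up}$, and it does not change outside the ladder. For every play that
reaches $D$, the factor is thus $(d+\vartheta)/\mu_1$. It follows that
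$\mu_1\delta(\sigma,\tau')=\E_{\sigma,\tau}((d+\vartheta)\one_{\abort})$, and hence
\begin{equation}\label{eq:dual}
 \Lambda(\sigma):=\psi(\sigma,\tau)+\vartheta\,\delta(\sigma,\tau)
   -\mu_1\delta(\sigma,\tau')
 =\E_{\sigma,\tau}\bigl((t-d)\one_{\abort}\bigr).
\end{equation}

Let $\sigma$ be good, and let $\hat\sigma$ play like $\sigma$ except that it uses the
standard rule in $D$. With $\Lambda^*=\psi^*+\vartheta\delta^*-\mu_1\delta^*$, we
have
\begin{equation}\label{eq:chain}
 \Lambda^*\le\Lambda(\sigma)\le\Lambda(\hat\sigma)
 =\Lambda^*+\E_{\hat\sigma,\tau}(Y)\le\Lambda^*.
\end{equation}
The first inequality is Eq.~\eqref{eq:good}. The second holds because, by
Lemma~\ref{lem:deadline}, the standard rule maximizes $(t-d)\one_{\abort}$ on every
history ending in $D$. The equality is Lemma~\ref{lem:standard}. The last inequality
holds because $\tau$ is greedy and all $z_k(o^b)$ are at most $0$.

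Suppose that $\C_b$ halts and is selected with positive probability. Then
$z_k(o^b)<0$ for some $k$, and under $\tau$ network $b$ is entered in round $16k$
with positive probability. This makes the last inequality strict, a contradiction.

For item~3, note that Eq.~\eqref{eq:chain} forces
$\Lambda(\sigma)=\Lambda(\hat\sigma)$. So, against $\tau$, the strategy $\sigma$
almost surely aborts if $t>d$ and does not abort if $t<d$. Take a ladder that it
selects with positive probability. Let $\rho_k$ be the history that enters $Q$ in
round $16k$ by the term of duration $10$. This history, followed by $n$ internal
steps and the term leading to $D$, has positive probability and satisfies
$t-d=16(n-k)+2$. There $\sigma$ aborts with probability $1$ if $n\ge k$, and with
probability $0$ otherwise. Its residuals after $\rho_0,\rho_1,\ldots$ are therefore
pairwise different. \qed
\end{proof}

\subsection{From the Arena to a Game}

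Let $m$ be the longest duration in the arena plus $2$. From now on, let
\[
 \vartheta=\frac{\psi^*}{1-\delta^*},\qquad \theta=m+1-\vartheta .
\]
Since $\delta^*<1/32$, we have $\vartheta\le(\ell_0+43)/31\le2m/31$, so
$\theta\ge2$. For a rational $\lambda\ge2$, a \emph{route of mean length $\lambda$} is
a random choice between two fresh paths to the target, of lengths
$\lfloor\lambda\rfloor$ and $\lceil\lambda\rceil$, such that the expected length is
$\lambda$. The inner states of fresh paths have a single action.

\begin{definition}\label{def:game}
The game $\G(\C_0,\C_1)$ has one target, one other sink $\bot$, and a state for each
node of the arena, with the same owner.
\begin{enumerate}
\item A move $\sum_hw_h[\ell_h]v_h$ of total weight $w$ becomes an action. With
probability $w_h$, it starts a fresh path of length $\ell_h$ to $v_h$. With
probability $1-w$, it starts a route of mean length
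\[
 \lambda=m-\frac{\sum_hw_h\ell_h}{1-w}.
\]
Here $\lambda\ge2$ because $w\le1/2$.
\item In $D$, the controller can abort, which leads to $\bot$, or take a fresh path
of length $m$ to the target.
\item The initial state $s_0$ is new and belongs to the adversary. Its action
$\mathsf{enter}$ leads to $R$ in one step. Its action $\mathsf{skip}$ leads to $\bot$
with probability $\delta^*$, and otherwise starts a route of mean length $\theta$.
\end{enumerate}
\end{definition}

This game is stopping. Its strategies after $\mathsf{enter}$ are those of the arena,
and we identify the two.

\begin{lemma}\label{lem:game}
The game $\G(\C_0,\C_1)$ has exactly one gift and one sacrifice, and
$\Val(s_0)=1-\delta^*$. Every $\sigma\in\Sigma_f$ satisfies $g(\sigma)\ge\theta$. A
strategy $\sigma$ is good if and only if $\sigma\in\Sigma_f$ and $g(\sigma)\le\theta$.
\end{lemma}
\begin{proof}
A controller that never aborts reaches the target almost surely from every state
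except $s_0$ and $\bot$. So all those states have value $1$, and
$\Val(s_0)=1-\delta^*$. The only gift is $\mathsf{enter}$, and the only sacrifice is
to abort. The action $\mathsf{skip}$ gives probability $1-\delta^*$ and conditional
length $\theta$, so $g(\sigma)\ge\theta$.

Suppose that the adversary plays $\mathsf{enter}$. Let $M_n$ be $m+1$ plus the clock
after $n$ moves, as long as the play is in the arena. Keep $M_n$ constant once $D$ is
reached. Once a route is drawn, let $M_n$ be the length $\len$ of the resulting play.
The choice of $\lambda$ means that $\sum_hw_h(\ell_h+m)+(1-w)\lambda=m$, so $(M_n)$
is a martingale. Its increments are bounded and the number of moves has a geometric
tail. Hence its final value has expectation $m+1$. This final value is $\len$ on
plays that reach the target, and $m+1+t$ on aborted plays. Thus
\begin{equation}\label{eq:real}
 \PP(\Diamond T)=1-\delta,\qquad
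 \E(\len\cdot\one_{\Diamond T})=(m+1)(1-\delta)-\psi .
\end{equation}
In particular, $\sigma\in\Sigma_f$ if and only if $\delta(\sigma,\tau)\le\delta^*$ for
all $\tau$.

For such a $\sigma$, the inequality $g(\sigma)\le\theta$ says that
$\E_{\sigma,\tau}((\theta-\len)\one_{\Diamond T})\ge0$ for all $\tau$. This expectation
is $0$ after $\mathsf{skip}$. After $\mathsf{enter}$ it is
$\psi+\vartheta\delta-\vartheta$, by Eq.~\eqref{eq:real}. As
$\vartheta=\psi^*+\vartheta\delta^*$, we obtain the second condition of
Eq.~\eqref{eq:good}. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are an integer $N$ and a rational $\theta$ such that the following holds for
stopping games with $\Val(s_0)>0$, at most $N$ states, exactly one gift and exactly
one sacrifice.
\begin{enumerate}
\item Deciding whether $\Len(\G)\le\theta$ is $\Pi^0_1$-hard. So is deciding whether
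some deterministic $\sigma\in\Sigma_f$ satisfies $g(\sigma)\le\theta$.
\item No algorithm, given such a game and a path ending in a state of the controller,
always returns an action that some optimal strategy plays with positive probability
after that path.
\item One of these games has no optimal strategy with finite memory.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\G=\G(\C_0,\C_1)$. If one of the machines does not halt,
Lemmas~\ref{lem:key} and~\ref{lem:game} show that $\Len(\G)=\theta$, that the optimal
strategies are exactly the good ones, and that one of them is deterministic. If both
machines halt, no strategy is good, and Lemma~\ref{lem:exist} gives $\Len(\G)>\theta$.

For item~1, let $\C_0=\C_1$ be a fixed machine with a $\Sigma^0_1$-complete halting
set, started from $(2^n,0)$.

For item~2, fix two machines whose halting sets $A_0,A_1$ are disjoint and
recursively inseparable, and start both from $(2^n,0)$. At most one halts. On the path
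that leads to $R$, the algorithm must answer $1$ if $n\in A_0$, and $0$ if $n\in A_1$,
by Lemma~\ref{lem:key}(2). It would thus separate $A_0$ from $A_1$.

Item~3 follows from Lemma~\ref{lem:key}(3), applied to a non-halting instance of
item~1. In all cases the programs are fixed, so the number of states is bounded. \qed
\end{proof}

The adversary needs very little influence for this. Consider \emph{interval MDPs} of
the following simple kind. All states belong to the controller. Some of them have a
single action with two successors, taken with probabilities $q$ and $1-q$. At each
visit the adversary picks $q$ from a given interval, depending on the path so far.
The functions $f,g$ and the set $\Sigma_f$ are defined as before.

\begin{corollary}\label{cor:interval}
Fix a rational $\eta\in(0,1]$. Whether some $\sigma\in\Sigma_f$ satisfies
$g(\sigma)\le\theta$ is undecidable for stopping interval MDPs in which one interval
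is $[0,\eta]$ and all others are $I=[\frac{1-\eta}2,\frac{1+\eta}2]$.
\end{corollary}
\begin{proof}
In the arena, restrict the adversary to playing its first move with a probability in
$I$. A min node now computes $\min_{q\in I}(qz_k(v')+(1-q)z_k(v''))$, and a greedy
adversary picks a minimizing $q$. On inputs $\pm y$ this gives $-\eta|y|$, which serves
as well as $-|y|$ in Lemma~\ref{lem:network}. The value of $\ell_0\ge2$ played no role
above, so we may take $\ell_0\ge3/\eta$. Then $\tau'$ plays $\mathsf{up}$ with
probability $\frac12+\frac3{2\mu_{i+1}}\in I$, and Lemma~\ref{lem:key} holds with the
same proof.

In Definition~\ref{def:game}, implement a node of the adversary by drawing the move in
the first step and the term or route in the second, keeping all lengths. No move has
two terms of duration $2$, so the term drawn remains visible. In $s_0$, let
$\mathsf{enter}$ have a probability in $[0,\eta]$, and implement $\mathsf{skip}$ in the
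same two steps. Since $\mathsf{skip}$ meets both thresholds with equality, the strategies
with $\sigma\in\Sigma_f$ and $g(\sigma)\le\theta$ are again the good ones. \qed
\end{proof}

\section{Decidable Cases and Approximation}\label{sec:positive}

Throughout this section, $\G$ is a stopping game with $\Val(s_0)>0$.

\subsection{Games without Gifts}

For $\sigma\in\Sigma_f$, let $g^=(\sigma)$ be the supremum of
$\E_{\sigma,\tau}(\len\mid\Diamond T)$ over those $\tau$ for which
$\PP_{\sigma,\tau}(\Diamond T)=\Val(s_0)$. This is the length that an adversary with
lexicographic preferences can enforce. The pruning of~\cite{BCMMPR23}, applied to both
players, optimizes $g^=$.

\begin{algorithm}[h]
\caption{}\label{alg:prune}
\begin{algorithmic}[1]
\State Build $\G'$ from the states of positive value and their neutral actions, with
$P'(s,a,s')=P(s,a,s')\Val(s')/\Val(s)$.
\State Compute a memoryless deterministic strategy $\sigma^*$ that minimizes the
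worst-case expectation of $\len$ in $\G'$.
\State \Return $\sigma^*$, extended by neutral actions on the states of value $0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nogift}
In a stopping game with $\Val(s_0)>0$, Algorithm~\ref{alg:prune} returns a strategy in
$\Sigma_f$ that minimizes $g^=$ over $\Sigma_f$. If the game has no gift, this strategy
is optimal.
\end{theorem}
\begin{proof}
Suppose that $(\sigma,\tau)$ almost surely uses only neutral actions. Then
$\PP_{\sigma,\tau}(\Diamond T)=\Val(s_0)$ by Eq.~\eqref{eq:balance}. The factors in $P'$
telescope, so the probability in $\G'$ of a path to $T$ is its probability in $\G$
divided by $\Val(s_0)$. Hence $T$ is reached almost surely in $\G'$, and the expected
length in $\G'$ equals the conditional length in $\G$. This applies to all strategies
of $\G'$ and all its states, so $\G'$ is stopping. Let $L$ be its value for the expected
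length. Let $\tau^*$ be an optimal adversary in $\G'$, extended by neutral actions.

By Eq.~\eqref{eq:balance}, any $\sigma\in\Sigma_f$ almost surely makes no sacrifice
against $\tau^*$. Thus $g^=(\sigma)\ge L$. By the same equation, $\sigma^*\in\Sigma_f$,
and an adversary that holds $\sigma^*$ to $\Val(s_0)$ almost surely makes no gift. Thus
$g^=(\sigma^*)\le L$. If there are no gifts, the probability of $\Diamond T$ never
exceeds $\Val(s_0)$, so $g=g^=$ on $\Sigma_f$. \qed
\end{proof}

\subsection{Games without Sacrifices}

\begin{theorem}\label{thm:nosac}
For stopping games with $\Val(s_0)>0$ and no sacrifice, the threshold problem is in
EXPTIME, and some deterministic finite-memory strategy is optimal.
\end{theorem}
\begin{proof}
By Eq.~\eqref{eq:balance}, every strategy is in $\Sigma_f$. By Lemma~\ref{lem:exist},
$\Len(\G)\le\theta$ if and only if the controller can keep
$\E((\len-\theta)\one_{\Diamond T})$ at most $0$.

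Let $\opt$ mean $\min$ in states of the controller and $\max$ in states of the
adversary, and write $P_{s,a}x=\sum_{s'}P(s,a,s')x_{s'}$. On sinks, let $x$ be the
indicator of $T$ and let $y=0$. On the other states, define $x$ and then $y$ by
\[
 x_s=\opt_aP_{s,a}x,\qquad y_s=x_s+\opt_{a\,:\,P_{s,a}x=x_s}P_{s,a}y .
\]
These are optimality equations of stopping games, so $x$ and $y$ have polynomial bit
size. Let $B$ be $2\|y\|_\infty$ divided by the least non-zero number
$|P_{s,a}x-x_s|$, and let $B=0$ if there is none. Put $n_0=\lceil\theta+B\rceil$.

Define $c_n(s)=(n-\theta)x_s+y_s$ if $n\ge n_0$ or $s$ is a sink. For $n\ge n_0$ and a
state $s$ that is not a sink, we have
\begin{equation}\label{eq:back}
 c_n(s)=\opt_aP_{s,a}c_{n+1}.
\end{equation}
Indeed, $P_{s,a}c_{n+1}=(n+1-\theta)P_{s,a}x+P_{s,a}y$, and by the choice of $B$ the
optimum is attained at an action with $P_{s,a}x=x_s$. Use Eq.~\eqref{eq:back} to define
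the remaining numbers $c_n(s)$, backwards from $n_0$.

If the controller always picks an action that attains the optimum in
Eq.~\eqref{eq:back}, then $c_n(s_n)$, stopped at $H$, is a supermartingale. If the
adversary does so, it is a submartingale. Its final value is
$(\len-\theta)\one_{\Diamond T}$. Since $c_n$ grows at most linearly,
Eq.~\eqref{eq:tail} lets us pass to the limit. So $c_0(s_0)$ is the least expectation
that the controller can guarantee, and $\Len(\G)\le\theta$ if and only if
$c_0(s_0)\le0$.

Computing $c_0$ takes exponentially many operations on numbers of exponential bit size.
The strategy just described can be taken memoryless from step $n_0$ on. Its construction
also works for the real number $\theta=\Len(\G)$, and then gives an optimal strategy.
\qed
\end{proof}

\subsection{Approximating the Optimal Length}

\begin{theorem}\label{thm:approx}
Given a stopping game with $\Val(s_0)>0$ and a rational $\xi>0$, one can compute
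$\Len(\G)$ within $\xi$. One can also compute a finite-memory strategy
$\sigma\in\Sigma_f$, with algebraic probabilities, such that $g(\sigma)\le\Len(\G)+\xi$.
The threshold problem for these games is $\Pi^0_1$-complete.
\end{theorem}
\begin{proof}
Call a strategy $\sigma$ for the first $n$ steps \emph{admissible} if
$\E_{\sigma,\tau}(\Val(s_n))\ge\Val(s_0)$ for all $\tau$. The restriction of a strategy
in $\Sigma_f$ is admissible, because the adversary may switch to minimizing the
probability of $\Diamond T$ at step $n$. Conversely, an admissible strategy followed by
a memoryless strategy that is optimal for reachability lies in $\Sigma_f$, and has finite
memory. For admissible $\sigma$, put
\[
 g_n(\sigma)=\max_\tau
 \frac{\E_{\sigma,\tau}(\len\cdot\one_{\len\le n})}{\E_{\sigma,\tau}(\Val(s_n))}.
\]

From Eq.~\eqref{eq:tail} we can compute rationals $\kappa_n\to0$ with
$\E(H\cdot\one_{H>n})\le\kappa_n$ under all strategies. Let $\sigma\in\Sigma_f$. The
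numerator and denominator above differ from $\E(\len\cdot\one_{\Diamond T})$ and
$\PP(\Diamond T)$ by at most $\kappa_n$. Both numerators are at most $\kappa_0$, and both
denominators are at least $\Val(s_0)$. Therefore
\[
 |g(\sigma)-g_n(\sigma)|\le\kappa_n(1+\kappa_0)/\Val(s_0)^2 .
\]
Choose $n$ so that this bound is at most $\xi/2$.

Strategies for $n$ steps are given by finitely many real numbers. The admissible ones
form a compact set on which $g_n$ is continuous, and both the set and the function are
first-order definable over the reals. By quantifier elimination~\cite{Tar51}, we can
compute the minimum of $g_n$ and an algebraic minimizer. The minimum is within $\xi/2$ of
$\Len(\G)$. The minimizer, extended as above, satisfies $g\le\Len(\G)+\xi$.

It follows that $\Len(\G)>\theta$ is semi-decidable. Hardness is
Theorem~\ref{thm:main}(1). \qed
\end{proof}

\section{Discussion}

In an MDP, a strategy that maximizes the probability of reaching the target almost
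surely makes no sacrifice. This is what allows the algorithm of~\cite{BCMMPR23} to treat
the two objectives one after the other. A single gift destroys this property, and
Theorem~\ref{thm:main} shows that no other exact algorithm can replace pruning. For
stopping games, Section~\ref{sec:positive} leaves a tool three options. It can assume an
adversary with lexicographic preferences and prune. It can forbid sacrifices, which does
not change $\Val$, and apply Theorem~\ref{thm:nosac}. Or it can keep the probability
optimal and approximate the length.

The division by $\PP(\Diamond T)$ is not the source of the undecidability.
Lemma~\ref{lem:key} holds for every $\vartheta\ge0$. Applying it with $m+1$ in place of
$\vartheta$, and using Eq.~\eqref{eq:real}, shows that the threshold problem is also
undecidable for the worst-case partial expectation $\E(\len\cdot\one_{\Diamond T})$, in
the same games and with threshold $(1-\delta^*)\theta$.

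We have not determined whether $\Len(\G)$ can be approximated in games that are not
stopping. Since all good strategies in our reduction need infinite memory, it also leaves
open whether one can decide if a finite-memory strategy in $\Sigma_f$ meets a given bound
on the length.

\end{document}
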